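\documentclass[reprint,prl,twocolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}

\title{Reciprocity limits how little inhibition suffices for ceaseless dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inhibitory nodes allow an excitable network to stay active for very long times although no eigenvalue of its weight matrix exceeds one in modulus. In the random networks where Larremore {\it et al.} found this effect, the logarithm of the lifetime is estimated to be proportional to the number $M$ of inhibitory nodes when these are scarce. We determine how much better other wirings can do, assuming that the total link weight at each node is bounded and that firing probabilities are capped below one. Among critical networks of $N$ nodes with reciprocal links and weak inhibition between inhibitory nodes, the longest lifetime is $\exp[\Theta(M^{2/3}N^{1/3})]$. We also find how many inhibitory nodes a critical or subcritical network needs to keep a positive fraction of its nodes active for a time exponential in $N$. The answer is one for directed networks, order $\ln N$ for reciprocal networks, and order $N$ for reciprocal networks with weak mutual inhibition. It is also order $N$, with or without reciprocity, if the eigenvalue bound must survive the addition of weak uniform excitation.
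\end{abstract}

\maketitle

Excitable networks serve as models of cascades in neural tissue and elsewhere, and their dynamics are commonly classified by the largest eigenvalue of the weight matrix \cite{kinouchi,lsr}. When all nodes are excitatory, activity dies out if this eigenvalue is below one. Larremore, Shew, Ott, Sorrentino, and Restrepo \cite{source} discovered that a sparse random network with a positive fraction of inhibitory nodes can sustain activity at and below this critical value. In this Letter we ask how far the effect can be pushed when the wiring is ours to choose. How long can a given number of inhibitory nodes make activity last, and how few suffice for an exponential lifetime? We give matching bounds and constructions. The answers depend on whether links are reciprocal and on how strongly the inhibitory nodes inhibit one another.

We use the update rule of Ref.~\cite{source}. Each of $N$ nodes has a state $s_n(t)\in\{0,1\}$, and the nodes update independently with
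\begin{equation}
\Pr[s_n(t+1)=1\,|\,s(t)]=\sigma\Big(\sum_m A_{nm}s_m(t)\Big),
\end{equation}
where $\sigma(x)=\min\{h,\max\{x,0\}\}$. The simulations of Ref.~\cite{source} use $h=1$; a ceiling $0<h<1$ means that no node is ever certain to fire. The columns of $A$ belonging to the $M$ inhibitory nodes are nonpositive, the other columns are nonnegative, and self-links are allowed. We write $\alpha=M/N$, $W_{nm}=|A_{nm}|$, and $\rho(A)$ for the spectral radius, and we study networks with $\rho(A)\le\lambda$ for a fixed $\lambda\in(0,1]$. The {\it strength} of a network is the largest row or column sum of $W$. The activity is $S(t)=N^{-1}\sum_n s_n(t)$, and the lifetime $\tau$ is the expected time to reach $S=0$, maximized over initial states.

For critical directed random networks of mean degree $\langle k\rangle$, a Fokker--Planck estimate supported by simulations \cite{source} gives
\begin{equation}
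\ln\tau\approx\mathrm{const}\times\frac{N}{\langle k\rangle}\,\frac{\alpha}{(1-\alpha)(1-2\alpha)},
\label{eq-random}
\end{equation}
which is proportional to $M$ for small $\alpha$. Later studies described the self-sustained phase in regular random networks \cite{buendia} and in related models \cite{neto,corral}. The onset of activity has been traced to the excitatory subnetwork in several settings, including undirected networks \cite{pei,source,zhang}. These works treat particular ensembles by mean-field theory and simulation. We know of no earlier bound on the lifetime in terms of $M$ that holds across wirings.

Call a network {\it reciprocal} if $W$ is symmetric, as in an undirected weighted graph. Say that {\it mutual inhibition is weak} if each inhibitory node receives a total inhibitory weight of at most $\lambda/2$. For comparison, the mean of this quantity in the random model is $\lambda\alpha/(1-2\alpha)$, which is below $\lambda/2$ when $\alpha<1/4$.

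{\it Theorem 1.} Let $h<1$, $N\ge2$, and $1\le M\le N$. Consider reciprocal networks with $\rho(A)\le\lambda$, strength at most $g$, and at most $M$ inhibitory nodes. Below, $c,C>0$ depend only on $h,\lambda,g$.

(i) If $\lambda=1$ and mutual inhibition is weak, then
\begin{equation}
\ln\tau\le C\,M^{2/3}N^{1/3}.
\label{eq-main}
\end{equation}
Once $g$ and $N$ exceed constants depending on $h$, for every $M$ there is such a network with $\rho(A)=1$ and $\ln\tau\ge c\,M^{2/3}N^{1/3}$.

(ii) If $\lambda<1$, then $\tau\le e^{CM}\ln N$ when mutual inhibition is weak, and $\tau\le\exp(e^{CM})\ln N$ in general. For large $g$, each bound is attained, with $c$ in place of $C$, along a sequence with $M\to\infty$.

In this class of critical networks, the factor $\alpha N$ in Eq.~\eqref{eq-random} can therefore be raised to $\alpha^{2/3}N$ and no further. One inhibitory node already allows a lifetime of $\exp(cN^{1/3})$.

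All proofs are in the Supplementary Material, but the exponent $2/3$ has a simple heuristic explanation. Let a core of order $M$ nodes feed a reservoir of order $N$ nodes, which retains activity for $\ell$ steps and restarts the core whenever it falls silent. Reciprocity and the eigenvalue bound limit the reservoir to about $\sqrt{NM\ell}$ active nodes. Activity can end in two ways. The core can stay silent for $\ell$ steps, an event whose log-probability is of order $-M\ell$, or a fluctuation can drain the reservoir, with log-probability of order $-\sqrt{NM/\ell}$. The best design makes the two equally unlikely, so $\ell=(N/M)^{1/3}$.

We next count the inhibitory nodes needed for exponential lifetimes. Call a sequence of networks with $N\to\infty$ {\it ceaseless} if there is $c>0$ such that, for large $N$ and some initial state,
\begin{equation}
\Pr\big[S(t)\ge c\ \text{ for all } t\le e^{cN}\big]\ge 1/2 .
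\label{eq-ceaseless}
\end{equation}
Let $J_{nm}=1/N$ if $n$ and $m$ are both excitatory, and $J_{nm}=0$ otherwise. A network has {\it margin} $\epsilon$ if $\rho(A+\kappa J)\le\lambda$ for all $0\le\kappa\le\epsilon$.

{\it Theorem 2.} Fix $\lambda,h\in(0,1]$, not both equal to one. Among ceaseless sequences with bounded strength and $\rho(A)\le\lambda$, the least possible number of inhibitory nodes is

(a) $1$, with no further restriction;

(b) $\Theta(\ln N)$, for reciprocal networks;

(c) $\Theta(N)$, for reciprocal networks with weak mutual inhibition;

(d) $\Theta(N)$, for networks, reciprocal or not, with a margin $\epsilon>0$ independent of $N$.

\noindent The lower bounds hold for large $N$, with constants depending on the sequence. The examples have bounded degrees, and their link weights can be made smaller in modulus than any given positive number. If $h=1$ and all nodes start active, their activity never ends.

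The case $\lambda=h=1$ is excluded because an excitatory network with unit row sums then stays fully active forever.

Both theorems start from the fact that inhibitory input never raises a firing probability. What inhibition can do is keep $\rho(A)$ small while the excitatory submatrix $P$ is unstable, as in inhibition-stabilized circuits \cite{tsodyks}. The question is how much instability $M$ nodes can conceal. For reciprocal networks we prove that, for each $b>\lambda$ and every vector $x$ with entries in $[0,1]$,
\begin{equation}
x^{\tp}Px\le b\,x^{\tp}x+K ,
\label{eq-key}
\end{equation}
with $K=O(M)$ under weak mutual inhibition and $K=e^{O(M)}$ in general. The second estimate uses the fact that $A$ is self-adjoint for an indefinite inner product with $M$ negative directions. The underlying tool is the definitizing polynomial of Pontryagin space theory \cite{pontryagin,langer}; see Ref.~\cite{seung} for such symmetry in neural dynamics and Ref.~\cite{kreiss} for recent Kreiss-type bounds for such matrices. Part (d) adapts the conformal mapping approach to gain margins \cite{tannenbaum}.

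The examples for (a) and (b) attach a circuit of $O(\ln N)$ nodes to one node of a supercritical random regular graph. The circuit removes the unstable eigenvalue by polynomial pole placement \cite{kucera}, yet cannot stop the activity. Its reciprocal version combines a symmetric realization, in the spirit of reciprocal circuit theory \cite{willems}, with an offset that makes weights nonnegative, an idea used for directed networks in Ref.~\cite{parisien}. Inhibitory nodes have also been counted for a different task, winner-take-all selection \cite{lynch}.

To conclude, the positive inhibitory fraction of Ref.~\cite{source} can be reduced to a single node, or to logarithmically many nodes in a reciprocal network. Such savings require fine tuning: for $\lambda<1$, a ceaseless sequence of bounded strength with $M=O(\ln N)$ has a margin that is at most a negative power of $N$. Our examples are designed networks with large constants, so they do not conflict with Eq.~\eqref{eq-random}, and we make no claim about their avalanche statistics. The network attaining Eq.~\eqref{eq-main} has dense layers. We leave open whether bounded degrees suffice there, and what replaces Eq.~\eqref{eq-main} when mutual inhibition is strong and $M\ll\ln N$.

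\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Material}

Let $E$ and $I$ be the sets of excitatory and inhibitory nodes, and let $D$ be diagonal with entries $+1$ on $E$ and $-1$ on $I$. Then $A=WD$ and $P=W_{EE}$. Vectors on $E$ are extended by zero, $\one$ is the indicator of $E$, and $s_E$ is the state restricted to $E$. Inequalities and minima of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. The strength is at most $g$, where we may assume $g\ge2$, so $W$ and its submatrices have norm at most $g$ on every $\ell^p$. Constants $C$ never depend on $N$ or $M$.

\subsection*{Derivation of bounds on the excitatory subnetwork}

For $x\in[0,1]^E$ and $j\ge0$,
\begin{equation}
|x^{\tp}A^jx-x^{\tp}P^jx|\le jMg^j .
\label{s-walk}
\end{equation}
Indeed, the difference is a signed sum over walks of length $j$ with an interior vertex in $I$. The walks that visit a given node at a given step have total absolute weight at most $g^j$.

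\medskip\noindent{\bf Lemma 1.} {\it Let $A$ be reciprocal, with $\rho(A)\le\lambda$ and at most $M$ inhibitory nodes, $M\ge1$. If mutual inhibition is weak, Eq.~\eqref{eq-key} holds on $[0,1]^E$ with $b=\lambda$ and $K=2g^2M/\lambda$. In general it holds for each $b>\lambda$ with $K=e^{CM}$, where $C=C(\lambda,b,g)$.}

\smallskip\noindent{\it Proof.} Suppose first that mutual inhibition is weak, so that $\|W_{II}\|\le\lambda/2$, and put $B=W_{EI}$. For real $z>\lambda$ the matrix $z-A$ is invertible, and hence so is its Schur complement
\[
z-P+B(z+W_{II})^{-1}B^{\tp}.
\]
This symmetric matrix is positive definite for large $z$, and by continuity for all $z>\lambda$. Letting $z\downarrow\lambda$ gives $x^{\tp}Px\le\lambda\|x\|^2+(2/\lambda)\|B^{\tp}x\|^2$, and $\|B^{\tp}x\|^2\le g^2M$.

For the general case, we claim that there is a monic polynomial $q$ of degree $M$, with roots in $|z|\le\lambda$, such that for every integer $R\ge1$ and every real vector $x$,
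\begin{equation}
x^{\tp}Df(A)x\ge0,\qquad f(z)=q(z)\bar q(z)(\lambda^{2R}-z^{2R}).
\label{s-definite}
\end{equation}
Here $\bar q$ has the conjugate coefficients. Since $DA=DWD$ is symmetric, $A$ is self-adjoint for the form $[u,v]=u^*Dv$. Assume for now that $A$ has simple eigenvalues $z_i$, with eigenvectors $v_i$. Then $[v_i,v_j]=0$ unless $z_j=\bar z_i$. Call $z_i$ exceptional if $\operatorname{Im}z_i>0$, or if $z_i$ is real and $[v_i,v_i]<0$. The form is nonpositive on the span of the exceptional eigenvectors and positive definite on $\mathbb C^E$, so there are at most $M$ exceptional eigenvalues. Let $q$ have these as roots, with further roots at $0$ to make its degree $M$. Then $f$ vanishes at all nonreal and all exceptional eigenvalues. For $x=\sum_i a_iv_i$ we obtain
\[
[x,f(A)x]=\sum_{z_i\ \text{real, not exceptional}}f(z_i)\,|a_i|^2\,[v_i,v_i]\ge0 .
\]
To remove the assumption, note that the discriminant of the characteristic polynomial of $W'D$ is a polynomial in the real symmetric matrix $W'$, and diagonal matrices show that it is not identically zero. Thus $W$ is a limit of symmetric matrices $W'$ for which $W'D$ has simple eigenvalues. After rescaling by factors tending to one, we also have $\rho(W'D)\le\lambda$. A convergent subsequence of the corresponding polynomials $q$ proves the claim.

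Now let $x\in[0,1]^E$. We may assume $x^{\tp}Px>b\|x\|^2$. The polynomial $f=\sum_jf_jz^j$ has degree $d=2M+2R$, leading coefficient $-1$, and roots in the closed unit disk, so $\sum_j|f_j|g^j\le(g+1)^d$. Since $x^{\tp}D=x^{\tp}$, Eqs.~\eqref{s-walk} and \eqref{s-definite} give
\begin{equation}
x^{\tp}f(P)x\ge-dM(g+1)^d .
\label{s-lower}
\end{equation}
Put $\Delta=(b-\lambda)/2$. The spectral measure of $P$ at $x/\|x\|$ is supported in $[-g,g]$ and has mean above $b$, so it gives mass at least $\Delta/g$ to $[\lambda+\Delta,g]$. On this interval $|q|\ge\Delta^M$, while $f\le4^M\lambda^{2R}$ on the whole real line. Therefore
\[
x^{\tp}f(P)x\le\|x\|^2\lambda^{2R}\Big\{4^M-g^{-1}\Delta^{2M+1}\big[(1+\Delta/\lambda)^{2R}-1\big]\Big\}.
\]
The expression in braces is at most $-1$ when $R$ is a large enough constant multiple of $M$. Equation~\eqref{s-lower} then gives $\|x\|^2\le dM(g+1)^d\lambda^{-2R}$, and so $x^{\tp}Px\le g\|x\|^2\le e^{CM}$. \hfill$\square$

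\medskip\noindent{\bf Lemma 2.} {\it If $A$ has margin $\epsilon$, then $\one^{\tp}P^j\one\le4(j+1)\lambda^jN/\epsilon+jMg^j$ for all $j\ge0$.}

\smallskip\noindent{\it Proof.} The function $\phi(u)=N^{-1}\sum_{j\ge0}(\one^{\tp}A^j\one)u^{j+1}$ is analytic for $|u|<1/\lambda$, and
\[
\det[1-u(A+\kappa J)]=\det(1-uA)\,[1-\kappa\phi(u)].
\]
The left side has no zeros in this disk for $0\le\kappa\le\epsilon$, so $1-\epsilon\phi$ omits $(-\infty,0]$. Hence $\psi(u)=\sqrt{1-\epsilon\phi(u/\lambda)}$ is analytic with positive real part on the unit disk, and $\psi(0)=1$. By Carath\'eodory's inequality, the Taylor coefficients of such a function have modulus at most $2$. The coefficient of $u^{j+1}$ in $\psi^2$ therefore has modulus at most $4(j+1)$. Thus $|\one^{\tp}A^j\one|\le4(j+1)\lambda^{j+1}N/\epsilon$, and Eq.~\eqref{s-walk} completes the proof. \hfill$\square$

\subsection*{Derivation of the upper bounds on lifetime}

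We compare the dynamics with a thinned version. Given $0\le\delta_0\le\dots\le\delta_{T-1}<1$, multiply the firing probability of each excitatory node by $1-\delta_t$ in the step from $t$ to $t+1$. Write $\tilde\E$ for the resulting expectation, and define
\[
x(0)=\one,\qquad x(t+1)=\min\{\one,(1-\delta_t)Px(t)\}.
\]
By induction $x(t)$ is nonincreasing in $t$. Since $\sigma((As)_n)\le(Ps_E)_n$ for $n\in E$, we also have $\tilde\E s_E(t)\le x(t)$ from every initial state.

The relative entropy of a Bernoulli law of mean $(1-\delta)p$ with respect to one of mean $p$ is at most their $\chi^2$ divergence, $\delta^2p/(1-p)$. By the chain rule, the relative entropy $\mathcal H$ of the thinned trajectory up to time $T$ with respect to the original one satisfies
\begin{equation}
\mathcal H\le\frac{g}{1-h}\sum_{t<T}\delta_t^2\,\|x(t)\|_1 .
\label{s-entropy}
\end{equation}
Without thinning $\mathcal H=0$, also when $h=1$. These statements hold for all networks. If Eq.~\eqref{eq-key} holds, then in addition
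\begin{equation}
\|x(t+1)\|^2\le x(t)^{\tp}x(t+1)\le(1-\delta_t)\,b\,\|x(t)\|^2+K .
\label{s-forward}
\end{equation}

For the rest of this subsection, let $h<1$ and let the network be reciprocal. We estimate the chance of extinction by a backward recursion of the kind used for branching processes. The function $\Psi(u)=-h^{-1}\ln(1-h+he^{-u})$ is increasing, strictly concave, and bounded on $[0,\infty)$, with $\Psi(u)=u-(1-h)u^2/2+O(u^3)$. Thus $1/\Psi(u)-1/u$ extends to a continuous positive function on $[0,\infty]$, with minimum $c_h>0$. It follows that
\begin{equation}
u\ge\Psi(u)+c_h\Psi(u)^2 .
\label{s-psi}
\end{equation}
A Bernoulli variable $s$ of mean $p\le h$ satisfies $\E e^{-us}\ge e^{-p\Psi(u)}$, because $\ln\E e^{-us}$ is concave in $p$ and equality holds at $p=0$ and $p=h$. Set $y(0)=\Psi(\infty)\one$ and $y(t+1)=\Psi(Py(t))$, entrywise. Conditioning on the first step and using the symmetry of $P$, we obtain by induction
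\begin{equation}
\Pr[s_E(t+1)=0\,|\,s(0)]\ge\exp[-y(t)^{\tp}Ps_E(0)] .
\label{s-dual}
\end{equation}
The vectors $y(t)$ are nonincreasing, so $y(t+1)^{\tp}Py(t)\le y(t)^{\tp}Py(t)$. Applying Eq.~\eqref{s-psi} to the left side and Eq.~\eqref{eq-key}, for $y(t)/\Psi(\infty)$, to the right side gives
\begin{equation}
\|y(t+1)\|^2+c_h\|y(t+1)\|_3^3\le b\,\|y(t)\|^2+CK .
\label{s-backward}
\end{equation}

One step after $s_E$ vanishes, the whole network is quiescent. Apply Eq.~\eqref{s-dual} from time $T$, together with the entropy inequality $\ln\E e^{-F}\ge-\tilde\E F-\mathcal H$ for $F=y(T')^{\tp}Ps_E(T)$. From any state, activity ends within $T+T'+2$ steps with probability at least $\exp[-y(T')^{\tp}Px(T)-\mathcal H]$. Repeating the attempt gives
\begin{equation}
\tau\le(T+T'+2)\exp\big[y(T')^{\tp}Px(T)+\mathcal H\big].
\label{s-tau}
\end{equation}

{\it Subcritical case.} Take $b=(1+\lambda)/2$, no thinning, and $T=T'=\lceil\ln N/\ln(1/b)\rceil$. Equations~\eqref{s-forward} and \eqref{s-backward} give $\|x(T)\|^2\le CK$ and $\|y(T)\|^2\le CK$. Hence $\tau\le e^{CK}\ln N$, and Lemma~1 yields both upper bounds in Theorem~1(ii).

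{\it Critical case.} Under weak mutual inhibition we have $b=1$ and $K=2g^2M$. If $K\ge N$, the bound $\tau\le(1-h)^{-N}$ suffices. Otherwise put
\[
\ell=\lceil(N/K)^{1/3}\rceil\ge2,\qquad T=N-\ell,\qquad \delta_t=\frac{2}{N-t},\qquad T'=N .
\]
Induction in Eq.~\eqref{s-forward} gives $\|x(t)\|^2\le K(N-t)$ for $t\le T$. By Eq.~\eqref{s-entropy} and $\|x\|_1\le\sqrt N\|x\|$,
\[
\mathcal H\le C\sum_{j>\ell}j^{-2}\sqrt{NKj}\le C\sqrt{NK/\ell}\le CK^{2/3}N^{1/3}.
\]
Summing Eq.~\eqref{s-backward} over $t<N$ and using the monotonicity of $y(t)$ gives $c_hN\|y(N)\|_3^3\le\|y(0)\|^2+CNK$, so $\|y(N)\|_3\le CK^{1/3}$. By H\"older's inequality,
\[
y(N)^{\tp}Px(T)\le g\,\|y(N)\|_3\,\|x(T)\|_{3/2}\le CK^{1/3}N^{1/6}\sqrt{K\ell}\le CK^{2/3}N^{1/3}.
\]
Inserting both estimates in Eq.~\eqref{s-tau} proves Eq.~\eqref{eq-main}.

\subsection*{Derivation of the matching lifetime at criticality}

{\it The network.} Put $\eta=10^{-3}$ and $\kappa=\eta/64$, and let $m$ be a large integer depending only on $h$. We may assume $N\ge3mM$. Otherwise we use only $\lfloor N/(3m)\rfloor$ inhibitory nodes, which changes $M$ by a bounded factor. Let $L\ge0$ be the largest integer with $3mM8^L\le N$. For $0\le j\le L$, layer $j$ consists of $n_j$ excitatory nodes, where
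\[
n_j=mM\,2^jd_j^{-2},\qquad d_j=\max\{4^{-j},2^{-L}\}.
\]
The sizes at least double from layer to layer and $n_L=mM8^L$, so there is room for $M$ inhibitory nodes. Any remaining nodes are excitatory and isolated.

Define a stochastic matrix on the layers by $(\Gamma\xi)_j=\frac13\xi_{j-1}+\frac23\xi_{j+1}$, with $\xi_{-1}=\xi_0$ and $\xi_{L+1}=\xi_L$. It satisfies $2^i\Gamma_{ij}=2^j\Gamma_{ji}$. Let $P_*$ have the entry $d_i\Gamma_{ij}/(d_jn_j)$ for each row in layer $i$ and column in layer $j$. This matrix is symmetric and nonnegative, with row sums at most $4$. It fixes the positive vector equal to $d_j$ on layer $j$, so $\|P_*\|=1$.

Link each inhibitory node reciprocally to each node of layer $0$, and to nothing else, with weight of modulus $1/(M\sqrt m)$. For $B=W_{EI}$, the matrix $BB^{\tp}$ has entries $1/n_0$ within layer $0$ and zero elsewhere, so it is an orthogonal projection. Set $P=P_*+BB^{\tp}$. The strength is at most $\max\{6,\sqrt m\}$.

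If $z\ne0$ is an eigenvalue of $A$, then $(z^2-zP+BB^{\tp})v=0$ for some unit vector $v$. Hence $z^2-pz+q=0$, where $q=v^*BB^{\tp}v\in[0,1]$ and $p=v^*Pv$ is real with $|p|\le1+q$. Nonreal roots of this quadratic have modulus $\sqrt q\le1$. Real roots lie in $[-1,1]$, because the quadratic is nonnegative at $\pm1$ and has its minimum between them. Finally $1-P+BB^{\tp}=1-P_*$ is singular, so $1$ is an eigenvalue and $\rho(A)=1$.

\smallskip
{\it A lower profile.} Put $\nu_j=hd_jn_j$ and $\Pi=\sum_{j=0}^L2^j$. For $\xi\in[0,1]^{L+1}$ define
\[
V(\xi)=\sum_{j<L}2^{j/2}|\xi_{j+1}-\xi_j|,\qquad Z(\xi)=\sum_{j\le L}2^j\xi_j-\tfrac12V(\xi).
\]
The map $\Gamma$ preserves $\sum_j2^j\xi_j$. It sends the differences $\nabla_j=\xi_{j+1}-\xi_j$ to $\frac13\nabla_{j-1}+\frac23\nabla_{j+1}$, where $\nabla_{-1}=\nabla_L=0$. Therefore $V(\Gamma\xi)\le\frac{2\sqrt2}{3}V(\xi)$, and
\begin{equation}
Z(\Gamma\xi)\ge Z(\xi)+V(\xi)/40 .
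\label{s-contract}
\end{equation}
We construct a random profile $\xi(t)$ such that layer $j$ has at least $\nu_j\xi_j(t)$ active nodes and $Z(\xi(t))\le\Pi/2$. Start with all nodes active and $\xi_j(0)=1/2$. Stop the construction as soon as $Z<\Pi/4$. Until then $\xi\neq0$, so activity has not ended.

Given the current profile $\xi$, put $\mu_j=(\Gamma\xi)_j$ for $j\ge1$ and
\[
\mu_0=\begin{cases}(\Gamma\xi)_0+\eta,&V(\xi)\le1/8,\\ \max\{0,(\Gamma\xi)_0-\eta\},&V(\xi)>1/8.\end{cases}
\]
In the first case the weighted mean $(Z+V/2)/\Pi$ of the $\xi_j$ lies in $[1/4,9/16]$, so every $\xi_j$ lies in $[1/8,11/16]$. Thus $\mu\in[0,1]^{L+1}$ in both cases. A node of layer $j\ge1$ receives input at least $hd_j(\Gamma\xi)_j$. A node of layer $0$ receives at least $h[(\Gamma\xi)_0+\xi_0]-m^{-1/2}$, and we take $m^{-1/2}\le h\eta$. Hence each node of each layer $j$ fires with probability at least $hd_j\mu_j$. Moreover,
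\begin{equation}
Z(\mu)\ge Z(\xi)+\eta/2 .
\label{s-drift}
\end{equation}
In the first case, raising coordinate $0$ by $\eta$ increases $Z$ by at least $\eta/2$. In the second, lowering it costs at most $3\eta/2$, while Eq.~\eqref{s-contract} gains at least $1/320>2\eta$.

Generate the firings from independent uniform variables, and mark a node of layer $j$ if its variable is below $hd_j\mu_j$. Marked nodes fire. Conditionally on the past, their numbers $U_j$ are independent binomial variables with means $\nu_j\mu_j$. Put $\xi'_j=\min\{1,U_j/\nu_j\}$. The next profile is $\xi'$ if $Z(\xi')\le\Pi/2$, and otherwise the scalar multiple of $\xi'$ with $Z=\Pi/2$.

\smallskip
{\it Fluctuations.} The function $Z$ is Lipschitz in coordinate $j$ with constant $2^{j+1}$, and $\nu_j=\nu_02^j/d_j$. So Eq.~\eqref{s-drift} gives
\[
Z(\xi')\ge Z(\xi)+\frac\eta2-\frac{2\,\Xi}{\nu_0},\qquad\Xi=\sum_jd_j|U_j-\nu_j\mu_j| .
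\]
Let $v_j=d_j^2\nu_j=\nu_0\max\{2^{-j},2^{j-L}\}$, so that $\sum_jv_j\le4\nu_0$ and $\sum_j\sqrt{v_j}\le7\sqrt{\nu_0}$. For $\zeta_j=\kappa d_j(U_j-\nu_j\mu_j)$, the binomial variance and moment generating function give $\E|\zeta_j|\le\kappa\sqrt{v_j}$ and $\E e^{\pm\zeta_j}\le e^{\kappa^2v_j}$. Using $e^{|\zeta|}\le|\zeta|+2\cosh\zeta-1$, we find
\[
\E e^{|\zeta_j|}\le\kappa\sqrt{v_j}+2e^{\kappa^2v_j}-1\le\exp(\kappa\sqrt{v_j}+2\kappa^2v_j).
\]
Since $\nu_0\ge hm$ is large, $\E e^{\kappa\Xi}\le\exp(7\kappa\sqrt{\nu_0}+8\kappa^2\nu_0)\le e^{\kappa\nu_0\eta/4}$.

Let $\Phi_t=\exp[-\kappa\nu_0Z(\xi(t))/2]$, held fixed after the construction stops. The last estimate shows that the passage from $\xi$ to $\xi'$ does not increase $\Phi$ in conditional mean. The rescaling adds at most $e^{-\kappa\nu_0\Pi/4}=\Phi_0$. Hence $\E\Phi_t\le(t+1)e^{-\kappa\nu_0\Pi/4}$. On stopping, $\Phi>e^{-\kappa\nu_0\Pi/8}$, so by Markov's inequality
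\[
\Pr[S(t)=0]\le(t+1)\,e^{-\kappa\nu_0\Pi/8}.
\]
For large $m$ this gives $\ln\tau\ge\kappa\nu_0\Pi/16$. As $\nu_0=hmM$ and $\Pi\ge2^L\ge[N/(24mM)]^{1/3}$, we conclude that $\ln\tau\ge cM^{2/3}N^{1/3}$. This completes the proof of Theorem~1(i).

\subsection*{Derivation of the lower bounds on $M$}

Suppose that Eq.~\eqref{eq-ceaseless} holds with constant $c$, and use constant thinning $\delta_t=\delta$. We claim that for large $N$,
\begin{equation}
\|x(T)\|_1+M\ge cN/2\qquad\text{whenever } 1\le T\le e^{cN/4}\ \text{ and }\ 4gT\delta^2\le c(1-h).
\label{s-necessary}
\end{equation}
Otherwise, from every state the thinned dynamics has $S(T)<c$ with probability at least $1/2$. Let $p$ be the probability of this event for the original dynamics. The data processing inequality gives $\mathcal H\ge\frac12\ln(1/p)-\ln2$, and $\mathcal H\le cN/4$ by Eq.~\eqref{s-entropy}, so $p\ge\frac14e^{-cN/2}$. There are at least $\lfloor e^{3cN/4}\rfloor$ successive attempts before time $e^{cN}$, which contradicts Eq.~\eqref{eq-ceaseless}.

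{\it Part (a).} Suppose $M=0$, so that $\rho(P)\le\lambda$. Take $T=N^5$, with $\delta=0$ if $\lambda<1$ and $\delta=N^{-3}$ if $\lambda=1$, in which case $h<1$. The matrix $(1-\delta)P$ is unitarily similar to the sum of a diagonal matrix of norm at most $(1-\delta)\lambda$ and a strictly upper triangular matrix of norm at most $2g$. Products containing $N$ factors of the second kind vanish. Hence $\|x(T)\|_1\le N^2(2gT)^N[(1-\delta)\lambda]^{T-N}\to0$, contradicting Eq.~\eqref{s-necessary}.

For the other parts, put $\theta=[1+(1-\delta)\lambda]/2$. Given $\eta>0$, we can choose $\delta$ and $T$, independent of $N$ and allowed in Eq.~\eqref{s-necessary}, such that $\theta<1$ and $(T+1)\theta^T\le\eta$. If $\lambda<1$, take $\delta=0$ and $T$ large. If $\lambda=1$, take $\delta$ small and $T=\lceil\delta^{-3/2}\rceil$.

{\it Parts (b) and (c).} Take $\eta=c^2/32$ and apply Lemma~1 with $b=\theta/(1-\delta)>\lambda$. If $M\ge cN/4$ there is nothing to prove. Otherwise Eqs.~\eqref{s-necessary} and \eqref{s-forward} give
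\[
c^2N/16\le\|x(T)\|_1^2/N\le\|x(T)\|^2\le\eta N+K/(1-\theta).
\]
Thus $K$ is at least a constant multiple of $N$. The two values of $K$ in Lemma~1 give the two lower bounds.

{\it Part (d).} Since $x(T)\le(1-\delta)^TP^T\one$, Lemma~2 and Eq.~\eqref{s-necessary} give
\begin{equation}
cN/2\le4(T+1)\theta^TN/\epsilon+(1+Tg^T)M .
\label{s-margin}
\end{equation}
With $\eta=c\epsilon/16$ we obtain $M\ge cN/[4(1+Tg^T)]$.

If $\lambda<1$ and $M=O(\ln N)$, we may instead take $\delta=0$ and $T=\lfloor\ln N/(2\ln g)\rfloor$ in Eq.~\eqref{s-margin}. The last term is then $o(N)$, so $\epsilon$ is at most a negative power of $N$, as stated in the main text.

\subsection*{Derivation of the ceaseless examples}

{\it The host.} Friedman's theorem \cite{friedman} implies that for each even $k\ge4$ and all large $n$, there is a $k$-regular graph on $n$ nodes whose adjacency eigenvalues, apart from the simple eigenvalue $k$, have modulus at most $2\sqrt k$. A random regular graph has this property with probability tending to one. Let $H$ be its adjacency matrix multiplied by $3/k$. Fix $k$ so large that $3/k$ is below the desired bound on link weights and all eigenvalues of $H$ other than $3$ have modulus at most $\min\{h/8,\lambda/2\}$.

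\medskip\noindent{\bf Lemma 3.} {\it Suppose that each network in a sequence contains a set of $n'\ge N/2$ excitatory nodes on which $A$ is symmetric, with entries at most $1$, row sums $3$, and all remaining eigenvalues of modulus at most $h/8$. Suppose that these nodes, with at most one exception, each receive total inhibitory weight at most $h/2$. Then the sequence is ceaseless. If $h=1$ and all nodes start active, the nonexceptional nodes of the set stay active forever.}

\smallskip\noindent{\it Proof.} Suppose a fraction $a\ge h/2$ of the set is active. The input from within the set to its node $i$ is $3a+r_i$, where $\|r\|\le h\sqrt{n'}/8$. A nonexceptional node therefore fires with probability at least $h-|r_i|$, and the expected active fraction at the next step is at least $7h/8-1/n'\ge3h/4$ for large $n'$. By Hoeffding's inequality the fraction falls below $h/2$ with probability at most $e^{-h^2n'/8}$. A union bound over time gives Eq.~\eqref{eq-ceaseless}. If $h=1$ and the nonexceptional nodes are all active, each of them receives input at least $3-1-1/2>1$. \hfill$\square$

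\medskip
To {\it split} a set of nodes, replace each by $m$ copies of the same type, and divide the weight of a link by $\sqrt m$ for each split endpoint. This replaces $A$ by $OAO^{\tp}$ with $O^{\tp}O=1$. It preserves reciprocity and the nonzero eigenvalues, and for fixed $m$ it keeps degrees and strength bounded.

\smallskip
{\it Parts (c) and (d).} Color the host properly with $k+1$ colors and orient each edge toward the higher color. This writes $H=H_++H_+^{\tp}$ with $H_+\ge0$ and $H_+^{k+1}=0$. The matrix
\[
A_0=\begin{pmatrix}H&-H_+^{\tp}\\ H_+&0\end{pmatrix}
\]
describes a reciprocal network with $n$ inhibitory nodes and no mutual inhibition. The change of coordinates $(x_E,x_I)\mapsto(x_E,x_E-x_I)$ makes $A_0$ block triangular with diagonal blocks $H_+$ and $H_+^{\tp}$, so $A_0^{2k+2}=0$. Split the excitatory nodes, with $3/\sqrt m\le h/2$. The resulting network satisfies Lemma~3 and has $M=N/(m+1)$ and $A^{2k+2}=0$. Its resolvent $(z-A)^{-1}=\sum_{j<2k+2}z^{-j-1}A^j$ is bounded on $|z|\ge\lambda$, uniformly in $N$. Since $\|J\|\le1$, it has a margin independent of $N$.

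\smallskip
{\it Removing the unstable eigenvalue.} For parts (a) and (b), fix a host node $o$ with indicator $\one_o$. By the spectral theorem,
\[
G(u)=\big[(1-uH)^{-1}\big]_{oo}=\frac1{n(1-3u)}+\sum_{j\ge0}\gamma_ju^j,\qquad|\gamma_j|\le(\lambda/2)^j .
\]
Fix an integer $r>3/(2\lambda)$, and put $Q(u)=(1-3u/(2r))^r$ and $d=\lceil\log_4n\rceil$. Define
\[
Y=\sqrt n\,(3u)^dQ,\qquad X=Q^2\Big[\sum_{j<2d}(3u)^j-n(3u)^{2d}\sum_{j<d'}\gamma_ju^j\Big],
\]
with $d'$ to be chosen. Direct multiplication gives
\begin{equation}
(1-3u)(X+GY^2)=Q^2\Big[1+n(3u)^{2d}(1-3u)\sum_{j\ge d'}\gamma_ju^j\Big].
\label{s-identity}
\end{equation}
On the disk $|u|\le1/\lambda$, the last sum has modulus at most $2^{1-d'}$ and $Q$ has no zeros. So for a suitable $d'=O(\ln n)$, the right side of Eq.~\eqref{s-identity} has no zeros there. Neither has $\det(1-uH)/(1-3u)$. Consequently $\rho(A)<\lambda$ for any network with
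\begin{equation}
\det(1-uA)=\det(1-uH)\,(X+GY^2).
\label{s-target}
\end{equation}
The polynomials $X$, $Y$, and $Y^2$ have degree $O(\ln n)$, and because $n\le4^d$ their $j$th coefficients have modulus at most $C6^j$. Also $X=1+O(u^2)$, since $Q^2=1-3u+O(u^2)$.

We realize these polynomials by {\it filters}. Given $p(u)=\sum_{j\ge1}p_ju^j$ with $|p_j|\le C6^j$, take two directed paths $a_0\to a_1\to\cdots$ and $\cdots\to a_1'\to a_0'$, each with $\deg p$ links of weight $6$. The source $a_0$ and the target $a_0'$ may be the same node. For each $j$, add a link of weight $6^{1-j}p_j$ from $a_{\lceil(j-1)/2\rceil}$ to $a'_{\lfloor(j-1)/2\rfloor}$. The path of length $j$ from source to target then has weight $p_j$. Degrees and weights are bounded, and there is a direct link from source to target only if $p_1\ne0$. The interior is acyclic, so eliminating it from $1-uA$ by a Schur complement preserves the determinant and subtracts $p(u)$ from the (target, source) entry.

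\smallskip
{\it Part (a).} Add to the host an excitatory node $v$ and an inhibitory node $\iota$, with links $o\to v$ and $v\to\iota$ of weight $1$. A polynomial $p=O(u^2)$ can now be realized with source $v$ using no other inhibitory node. Write $p=p^+-p^-$, where $p^\pm$ are the positive and negative parts taken coefficientwise. Use a filter for $p^+$ from $v$ and a filter for $p^-/u$ from $\iota$, reversing the signs of the links leaving $\iota$. In this way realize $1-X$ with target $v$ and $-Y^2/u$ with target $o$. Eliminating $\iota$ and the filter interiors from $1-uA$ leaves
\[
\begin{pmatrix}1-uH&(Y^2/u)\one_o\\ -u\one_o^{\tp}&X\end{pmatrix},
\]
whose determinant is Eq.~\eqref{s-target}. For large $n$ no link joins $\iota$ and $o$. Splitting all added excitatory nodes therefore makes every added weight as small as desired, and keeps $M=1$. We have $N=n+O(\ln n)$, and Lemma~3 applies to the host.

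\smallskip
{\it Part (b).} We first make a filter with $p_1=0$ reciprocal. Let $F$ be the nilpotent weight matrix of its interior, and let $\beta$ and $\beta'$ hold the weights from its source and to its target, so that $p=u^2\beta'^{\tp}(1-uF)^{-1}\beta$. Replace each interior node by two excitatory and two inhibitory nodes, with sign matrix $D_4=\operatorname{diag}(1,1,-1,-1)$. The vectors
\[
e_0=\tfrac12(1,1,1,1)^{\tp},\qquad e_1=\tfrac12(1,-1,1,-1)^{\tp},\qquad e_2=\tfrac12(1,-1,-1,1)^{\tp}
\]
satisfy $e_1^{\tp}D_4e_2=e_2^{\tp}D_4e_1=1$, and all other products $e_i^{\tp}D_4e_j$ vanish. With absolute values taken entrywise, define
\begin{gather*}
\hat W=F\otimes e_1e_2^{\tp}+F^{\tp}\otimes e_2e_1^{\tp}+(|F|+|F|^{\tp})\otimes e_0e_0^{\tp},\\
\hat\beta=\beta\otimes e_1+|\beta|\otimes e_0,\qquad\hat\beta'=\beta'\otimes e_2+|\beta'|\otimes e_0 .
\end{gather*}
All three are nonnegative, and $\hat W$ is symmetric. Use $\hat W$ for the moduli of the interior weights, and use $\hat\beta$ and $\hat\beta'$ for reciprocal links to the two ends.

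Let $\hat D=1\otimes D_4$ and $\hat F=\hat W\hat D$. On vectors of the forms $x\otimes e_1$, $x\otimes e_2$, and $x\otimes e_0$, the matrix $\hat F$ acts as $F$, $F^{\tp}$, and $0$, respectively. Its range lies in the span of these vectors, so it is nilpotent. For $\mathcal R=u^2\hat D(1-u\hat F)^{-1}$ it follows that
\[
\hat\beta'^{\tp}\mathcal R\hat\beta=\hat\beta^{\tp}\mathcal R\hat\beta'=p,\qquad\hat\beta^{\tp}\mathcal R\hat\beta=\hat\beta'^{\tp}\mathcal R\hat\beta'=0 .
\]
The new filter thus transmits $p$ in both directions and reflects nothing.

Now add to the host an inhibitory node $v$, a reciprocal filter for $Y$ between $o$ and $v$, and a reciprocal filter for $(X-1)/2$ with both ends at $v$. Since the links leaving $v$ are negative, eliminating the interiors from $1-uA$ leaves
\[
\begin{pmatrix}1-uH&Y\one_o\\ -Y\one_o^{\tp}&X\end{pmatrix},
\]
whose determinant is again Eq.~\eqref{s-target}. Split all added nodes to make the weights small. The network is reciprocal, has bounded degrees and strength, and has $M=O(\ln N)$. Lemma~3 applies with $o$ as the exceptional node. This completes the proof of Theorem~2.

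\smallskip
The examples for (c) and (b) have $\tau\ge\frac12e^{cN}$, with $M=\Theta(N)$ and $M=\Theta(\ln N)$ respectively. For $\lambda<1$ they attain the two bounds of Theorem~1(ii), which completes the proof of Theorem~1.

\end{document}
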